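# Locality Sensitive Hashing for Ellipsoid Queries: The Cost of an Unknown Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Euclidean ellipsoid near neighbor problem of Kaplan and Tenenbaum, the weights of the $d$ axes are fixed in advance, and each query supplies a center and an orientation. They gave an asymmetric locality sensitive hash family for this problem and left its best exponent $\rho$ open. We prove a lower bound for all data-independent families, and construct a family that matches it for a broad class of weights.

Let $c$ be the approximation factor and let $e^{-L}$ bound the collision probability of far pairs. Scale the problem so that the larger of the distance threshold and the smallest weight is $1$. Suppose that each weight is either within a factor $c-\varepsilon$ of the smallest one or *heavy*, meaning at least $c+\varepsilon$. Suppose also that a constant fraction of the weights are at most $1$, that the mean weight is bounded, and that $d$ is at least a large constant times $L$ times the largest weight. If the vector $h$ of heavy weights is nonempty then, up to an additive $O(1/L)$, the optimal exponent satisfies
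$$1-\rho=\Theta\left(\min\left\{\frac1{\|h\|_\infty},\ \frac{\sqrt L}{\|h\|_2}\right\}\right).$$

In particular, if half of the weights are $1$ and half are a constant $K$, then $1-\rho$ drops from $\Theta(1)$ to $\Theta(\sqrt{L/d})$ as $K$ crosses $c$. The lower bound extends to data-independent filters and multi-probe schemes with polynomially many buckets.

## 1 Introduction

This paper studies near neighbor search in which the query chooses the orientation of the metric. We ask how much hashing can save over a linear scan when the shape of the unit ball is known at preprocessing time, but its axes are not.

Locality Sensitive Hashing (LSH) [10] and its asymmetric version (ALSH) [20] use random hash functions under which near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. A query to $n$ points then inspects about $n^\rho$ candidates, where $\rho=\ln p_1/\ln p_2$. For the Euclidean distance, $\rho$ is bounded away from $1$ in every dimension [2], and lower bounds on it are known [15, 18].

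In their work on set-queries, Kaplan and Tenenbaum [12] introduced the *Euclidean ellipsoid distance*. Weights $w_1\ge\dots\ge w_d\ge0$ are fixed. A query $q$ consists of a center $p$ in the unit ball $B_d$ and an orthonormal basis $e_1,\dots,e_d$. Its distance to a data point $x\in B_d$ is
$$d_w(q,x)=\sum_{i=1}^d w_i\langle e_i,x-p\rangle^2 .$$
A pair is *near* if this distance is at most $r$, and *far* if it is at least $cr$.

They obtain an ALSH for $d_w$ by two reductions, and use it for set-queries under the center distance. Substituting the parameters of [12, Appendix C] shows that the gap they guarantee is $1-\rho=O_c\big((r/\sum_i w_i)^2\big)$. For constant $r$ and weights of constant size this is $O(d^{-2})$. They ask for the value of $\rho$ and for more efficient reductions. We show that some dependence on the dimension is unavoidable, even for ellipsoids of constant eccentricity, and we find its order.

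### Our contribution

Throughout, $c>1$ and $0<\varepsilon\le\min\{1,c-1\}$ are constants. For $L\ge1$, the *gain* $G(L)$ is the supremum of $\ln(p_1/p_2)$ over all data-independent families with $p_2=e^{-L}$. The best exponent is therefore $1-G(L)/L$, and $e^{G(\ln n)}$ is the factor that hashing saves over a linear scan. We write
$$b=\max\{r,w_d\},\qquad \|v\|_{(L)}=\max\Big\{\|v\|_\infty,\ \frac{\|v\|_2}{\sqrt L}\Big\}.$$

**A family for all weights.** We define *tilted-ALSH*, and show that its gain is $\Omega\big(Lb/(b+\|v\|_{(L)})\big)-O(1)$, where $v$ lists the amounts by which the weights exceed $(c-\varepsilon)w_d$ (Theorem 4). The query in this family deliberately probes rare buckets, and this is the source of the factor $\sqrt L$.

**A lower bound.** Let $\beta\ge r$, and let $I$ be a set of axes with weights at least $(c+\varepsilon)\beta$. If sufficiently many other weights are at most $\beta$, then $G(L)=O\big(1+L\beta/\|w_I\|_{(L)}\big)$ (Theorem 8). A corresponding bound holds when points and queries may use many buckets each (Theorem 9). Both rest on a sampling inequality for Gaussian vectors with a planted component of arbitrary spectrum (Theorem 5).

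**Weights for which the bounds meet.** Under the assumptions listed in the abstract, the two bounds on $G(L)$ agree up to constant factors and an additive constant (Theorem 10). The table gives four examples. In all of them $r\le1$, the constant $\delta'>0$ is sufficiently small, and the last column holds up to an additive $O(1/L)$.

| Weights | Range | Optimal $1-\rho$ |
|---|---|---|
| half $K$, half $1$ | constant $1\le K<c$ | $\Theta(1)$ |
| half $K$, half $1$ | constant $K>c$, $\;L\le\delta'd$ | $\Theta(\sqrt{L/d})$ |
| $(K,1,\dots,1)$ | $K\ge c+\varepsilon$, $\;LK\le\delta'd$ | $\Theta(1/K)$ |
| $k$ ones, $d-k$ zeros | $(c+\varepsilon)r\le1$, $\;1\le k\le rd/2$, $\;L\le\delta'rd$ | $\Theta\big(r\min\{1,\sqrt{L/k}\}\big)$ |

The first row is elementary, since there a ball approximates the ellipsoid well enough. The second row shows that once $K$ exceeds $c$, hashing needs $n^{1-o(1)}$ candidates in every dimension $d=\omega(\log n)$. The third row contains the weights that arise in the center distance reduction of [12]. In the fourth row the query is a flat of codimension $k$, and up to $L$ linear constraints cost about as much as one.

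### Other related work

The closest earlier work is by Klartag and Regev [13], on the vector in subspace problem of Raz [19]. They show that a random half-dimensional subspace samples any subset of the sphere of measure $\exp(-O(d^{1/3}))$ to within a constant factor. For the second row of the table, this corresponds to $G(L)=O(1)$ when $L=O(d^{1/3})$. We borrow their plan of exposing one direction at a time and controlling each step by hypercontractivity. We need unequal weights and much smaller sets, for which the sampling error is exponentially large. We handle these by negative moments, using the reverse hypercontractive inequality of Nakamura and Tsuji [16] for even functions. The use of a random sign to cancel first-order terms appears in Chakrabarti and Regev [6].

Wang [21] recently gave tight bounds on the communication complexity of the vector in subspace problem. That is a different quantity from the gain, since a hash family may decline to produce a collision with probability close to $1$.

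On the algorithmic side, Jain et al. [11] and Aumüller et al. [3] study hyperplane queries, which have a single heavy axis. The latter also derive hashing lower bounds from reverse hypercontractivity. Writing a quadratic form as an inner product with $x\otimes x$ [4, 11] leads to a gap governed by $\|w\|_2$, without the factor $\sqrt L$. Lei et al. [14] allow query-dependent weights, but keep the axes fixed. Our family builds on Raz's protocol [19], which describes a vector by a correlated random vector, and on the spherical cap example of [13].

## 2 Preliminaries

A *family* is a probability distribution over pairs $(f,g)$, where $f$ maps data points to labels and $g$ maps queries to labels. It may depend on $d,w,r,c$ and $L$, but not on the database. All maps and sets are assumed measurable. A pair $(q,x)$ *collides* if $g(q)=f(x)$.

Formally, $G(L)$ is the supremum of $L+\ln p_1$ over the families in which every near pair collides with probability at least $p_1$ and every far pair with probability at most $e^{-L}$. A family that ignores its input shows that $G(L)\ge0$, and clearly $G(L)\le L$.

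We put $\eta=\varepsilon/(6c)$. We write $\gamma$ for the standard Gaussian measure in any dimension and $\varphi$ for its density. Norms of functions are taken with respect to $\gamma$. Proofs that are not given in the main text are in the appendices.

### MinHash

Let $\Omega$ be a $\sigma$-finite measure space. Draw a Poisson process of unit intensity on $\Omega\times(0,\infty)$, and regard the second coordinate as time. The *MinHash* of a set of finite positive measure is the earliest point of the process that falls in it. Two sets have the same MinHash with probability $J(A,S)=|A\cap S|/|A\cup S|$. This is the continuous form of [5]; see also [7].

### Gaussian inequalities

For $0\le a\le1$, let $T_a\psi(u)=\mathbb E\,\psi(au+\sqrt{1-a^2}\,\xi)$, where $\xi\sim\gamma$. This operator multiplies the Hermite component of degree $j$ by $a^j$. We use three known results.

**Fact A** (Nelson [17]). If $1<s\le t$ and $a^2\le(s-1)/(t-1)$, then $\|T_a\psi\|_t\le\|\psi\|_s$.

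**Fact B** (Nakamura and Tsuji [16, Theorem 1.5]). Let $0<\alpha<1$ and $0<\nu\le1/\alpha-1$. If $\psi$ is positive, bounded and even, then
$$\big(\mathbb E\,(T_{\sqrt\alpha}\psi)^{-\nu}\big)^{-1/\nu}\ \ge\ \big(\mathbb E\,\psi^{1-\alpha}\big)^{1/(1-\alpha)} .$$

**Fact C** (Gaussian concentration; see [8]). Let $\xi\in\mathbb R^D$ and $U\in\mathbb R^{D\times k}$ be standard Gaussian, and let $s>0$. Each of the events $\|\xi\|<\sqrt D-1-s$ and $\|U\|_{\rm op}>\sqrt D+\sqrt k+s$ has probability at most $e^{-s^2/2}$.

## 3 Tilted-ALSH

In this section we construct a family for an arbitrary weight vector. Let
$$\lambda=(c-\varepsilon)w_d,\qquad v_i=\max\{w_i-\lambda,0\}.$$
For a pair $(q,x)$ we write $z=x-p$ and $z_i=\langle e_i,z\rangle$. Since $w_i\le\lambda+v_i\le(c-\varepsilon)w_i$, we have
$$\lambda\|z\|^2+\sum_i v_iz_i^2\quad\begin{cases}\le(c-\varepsilon)r&\text{for near pairs,}\\ \ge cr&\text{for far pairs.}\end{cases}\tag{1}$$
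We use one hash for each of the two terms.

The first term is an ordinary Euclidean distance. For the second, think of the bucket of $x$ as a Gaussian sample $y$ around $tx$. The query prefers buckets for which $\sum_i v_i\langle e_i,y-tp\rangle^2$ is unusually small. It can tilt this quadratic form as far as a probability budget of $e^{-O(L)}$ allows. As in the Hanson–Wright inequality [9], the largest affordable tilt is about $1/\|v\|_{(L)}$.

**Definition 1 (Tilted-ALSH).** Given $\ell\ge1$, let
$$t^2=\frac{\ell b}{4r},\qquad \theta=\frac{\eta}{b+\|v\|_{(\ell)}},\qquad t'^2=8\theta t^2\lambda,\qquad Y_q(y)=\theta\sum_i v_i\big(1-\langle e_i,y\rangle^2\big).$$
In $\Omega=\mathbb R^d\times(0,\infty)\times[0,1]$ with Lebesgue measure, define
$$A_x^t=\{(y,a,\omega): a\le\varphi(y-tx)\},$$
$$S_q=\{(y,a,\omega): a\le e^{7\ell}\varphi(y-tp),\ \ \omega\le e^{Y_q(y-tp)-7\ell}\}.$$
Draw two independent MinHash functions $H,H'$. We map a point $x$ to $\big(H(A_x^t),H'(A_x^{t'})\big)$ and a query $q$ to $\big(H(S_q),H'(A_p^{t'})\big)$.

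The next two lemmas, proved in Appendix A, estimate the collision probabilities of the two coordinates.

**Lemma 2.** There is a number $\kappa\ge e^{-14\ell}$, independent of $q$ and $x$, such that
$$J(A_x^t,S_q)\le\kappa\exp\Big(-\frac{\theta t^2}{1+2\eta}\sum_i v_iz_i^2\Big).$$
If $t^2\|z\|^2\le\ell$, then also $J(A_x^t,S_q)\ge\frac\kappa4\exp\big(-\theta t^2\sum_i v_iz_i^2\big)$.

**Lemma 3.** There is a constant $c_\eta>0$, depending only on $\eta$, such that
$$c_\eta\, e^{-(1+\eta)\theta t^2\lambda\|z\|^2}\le J(A_x^{t'},A_p^{t'})\le e^{-\theta t^2\lambda\|z\|^2}.$$

**Theorem 4.** There is a constant $C=C(c,\varepsilon)$ such that for all $d$, $w$, $r>0$ and $L\ge1$,
$$G(L)\ \ge\ \frac{Lb}{C\,(b+\|v\|_{(L)})}-C .$$

*Proof.* We may assume that $L\ge15$, and we take $\ell=L/15$. By (1) and the two lemmas, a far pair collides with probability at most
$$p_2'=\kappa\exp\Big(-\frac{\theta t^2cr}{1+2\eta}\Big).$$
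A near pair satisfies $\|z\|^2\le4$ and $w_d\|z\|^2\le r$. Hence $\|z\|^2\le4r/b$, that is, $t^2\|z\|^2\le\ell$. It therefore collides with probability at least
$$p_1'=\frac{\kappa c_\eta}4\exp\big(-(1+\eta)\theta t^2(c-\varepsilon)r\big).$$
Since $\frac c{1+2\eta}-(1+\eta)(c-\varepsilon)\ge\varepsilon-3\eta c=\varepsilon/2$, we get
$$\ln\frac{p_1'}{p_2'}\ \ge\ \frac\varepsilon2\,\theta t^2r-\ln\frac4{c_\eta}\ =\ \frac{\varepsilon\eta\,\ell b}{8(b+\|v\|_{(\ell)})}-\ln\frac4{c_\eta}.$$
This has the required form, because $\|v\|_{(\ell)}\le4\|v\|_{(L)}$.

Finally, $\theta t^2cr\le\eta c\ell/4\le\ell$, so $p_2'\ge e^{-15\ell}=e^{-L}$. With probability $1-e^{-L}/p_2'$, we replace the sampled pair of maps by a pair that never collides. This lowers the far bound to $e^{-L}$ and preserves the ratio. ∎

### Evaluating the hash

The gain does not account for evaluation time. When $w_d=O(r)$, the family is also easy to evaluate. In this case all the Gaussians in Definition 1 have centers of norm $O(\sqrt\ell)$. We intersect every set with the envelope $\{a\le e^{M\ell}\varphi(y)\}$, for a large constant $M$.

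By the Gaussian tail bound, this removes measure at most $e^{-M\ell}$ from each set. By Appendix A, the sets have measure at least $1/2$ and near pairs have intersections of measure $\Omega(e^{-8\ell})$, so our estimates change by constant factors. A MinHash is now the first of a shared sequence of uniform samples from the envelope that falls in the set. Finding it takes $d^2e^{O(\ell)}$ real operations in expectation. If $\ell$ is a small multiple of $\ln n$, this is $d^2$ times a small power of $n$.

## 4 A sampling inequality

In this section we compare an independent pair $(X,U)$ with a pair in which $X$ has a planted component along each column of $U$. We show that planting cannot greatly reduce the probability of a rectangle.

Let $m_1,\dots,m_k\ge0$ satisfy $\sigma^2:=1-\sum_i m_i>0$. Let $u_1,\dots,u_k,\xi$ be standard Gaussian vectors in $\mathbb R^D$ and let $\chi_1,\dots,\chi_k$ be uniform signs, all independent. The *planted distribution* is the law of
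$$U=(u_1,\dots,u_k),\qquad X=\sum_{i=1}^k\chi_i\sqrt{m_i}\,u_i+\sigma\xi .$$
Each of $X$ and $U$ is standard Gaussian by itself.

**Theorem 5.** Let $L\ge1$, $A\subseteq\mathbb R^D$ and $S\subseteq\mathbb R^{D\times k}$, with $\gamma(S)\ge e^{-L}$. Under the planted distribution,
$$\Pr[X\in A,\ U\in S]\ \ge\ \big(e^{-\Delta}\gamma(A)-e^{-L}\big)\,\gamma(S),\qquad\text{where }\ \Delta=\frac{40L^{3/2}\|m\|_2}{\sigma^2}.$$
If $m_1$ is the only nonzero entry of $m$, the inequality also holds with $\Delta=2Lm_1/\sigma^2$.

We expose the columns of $U$ one by one. Because of the random sign, column $i$ changes the logarithm of the conditional probability of $A$ by about $m_iL$, rather than $\sqrt{m_iL}$. Adding up these changes would give a bound in terms of $\|m\|_1$. The following lemma, proved in Appendix B, lets us add their squares instead.

**Lemma 6.** Let $L\ge1$ and $0<\alpha<1$, and let $\psi:\mathbb R^D\to[e^{-L},1]$ have mean $\mu$. Define
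$$R(u)=\frac{T_{\sqrt\alpha}\psi(u)+T_{\sqrt\alpha}\psi(-u)}{2\mu}.$$

1. If $0<\nu\le1/\alpha-1$, then $\mathbb E R^{-\nu}\le\exp\big(\nu\alpha L/(1-\alpha)\big)$.
2. If $1\le\nu\le1/(7\alpha)$, then $\mathbb E R^{-\nu}\le\exp\big(231(\nu\alpha L)^2\big)$.

*Proof of Theorem 5.* We may assume that $m\neq0$. Let $\psi=\max\{\mathbf 1_A,e^{-L}\}$ and $F_i=\mathbb E[\psi(X)\mid u_1,\dots,u_i]$. Since $\mathbf 1_A\ge\psi-e^{-L}$ and $F_0\ge\gamma(A)$, it is enough to show that
$$\mathbb E[F_k\mathbf 1_S]\ge e^{-\Delta}F_0\,\gamma(S).$$
For every $\nu>0$, Hölder's inequality gives $\gamma(S)\le(\mathbb E F_k\mathbf 1_S)^{\nu/(\nu+1)}(\mathbb E F_k^{-\nu})^{1/(\nu+1)}$. Together with $\gamma(S)\ge e^{-L}$, this yields
$$\mathbb E[F_k\mathbf 1_S]\ \ge\ F_0\,\gamma(S)\cdot e^{-L/\nu}\,\big(\mathbb E(F_k/F_0)^{-\nu}\big)^{-1/\nu}.\tag{2}$$

If only $m_1$ is nonzero, then $F_k/F_0$ is the variable $R(u_1)$ of Lemma 6 with $\alpha=m_1$. We take $\nu=1/m_1-1=\sigma^2/m_1$. By the first part of the lemma, each of the last two factors in (2) is at least $e^{-Lm_1/\sigma^2}$, as required.

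In general we take $\nu=\sigma^2/(7\sqrt L\|m\|_2)$. If $\nu<1$, then $\Delta>L$ and the theorem is trivial. So assume that $\nu\ge1$. Fix $u_1,\dots,u_{i-1}$, put $s_i^2=1-\sum_{j<i}m_j\ge\sigma^2+m_i$, and define
$$\psi_i(y)=\mathbb E_\chi\,\psi\Big(\sum_{j<i}\chi_j\sqrt{m_j}\,u_j+s_iy\Big).$$
This function takes values in $[e^{-L},1]$ and has mean $F_{i-1}$.

If $m_i=0$ then $F_i=F_{i-1}$. Otherwise, $F_i/F_{i-1}$ is the variable $R(u_i)$ of Lemma 6 for $\psi_i$ and $\alpha_i=m_i/s_i^2\le m_i/\sigma^2$. As $\nu\le1/(7\alpha_i)$, the second part of the lemma applies. Using it for $i=k,\dots,1$ gives
$$\mathbb E(F_k/F_0)^{-\nu}\le\exp\big(231\,\nu^2L^2\|m\|_2^2/\sigma^4\big).$$
The total loss in the exponent of (2) is thus at most
$$\frac L\nu+\frac{231\,\nu L^2\|m\|_2^2}{\sigma^4}=(7+33)\,\frac{L^{3/2}\|m\|_2}{\sigma^2}.\qquad∎$$

## 5 A lower bound for ellipsoid ALSH

We now turn $U$ into a query and $X$ into a data point, in such a way that independent pairs tend to be near and planted pairs are far. A random point has little mass on the heavy axes, while planting puts just enough mass on them to push it outside the larger ellipsoid.

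Let $\delta=(\eta/20)^2$. Let $\beta\ge r$, and let $D_0$ be the number of weights that are at most $\beta$. We call a nonempty set $I\subseteq[d]$ *admissible* for $(\beta,L)$ if
$$\min_{i\in I}w_i\ge(c+\varepsilon)\beta,\qquad \sum_{i\in I}w_i\le\delta D_0\beta,\qquad L\max_{i\in I}w_i\le\delta D_0\beta .$$

### The hard instance

Let $h_1\ge\dots\ge h_k$ be the weights in an admissible set $I$. Put $D=D_0+k$, and identify $\mathbb R^D$ with a coordinate subspace of $\mathbb R^d$.

The query $q(U)$ is centered at the origin. To define its axes, we apply the Gram–Schmidt process to $u_1,\dots,u_k$ followed by the first $D_0$ coordinate vectors. Almost surely this gives an orthonormal basis $\bar e_1,\dots,\bar e_D$ of $\mathbb R^D$. For $i\le k$, the axis $\bar e_i$ receives the weight $h_i$. The other $D_0$ vectors receive the weights that are at most $\beta$. Any remaining weights go to the coordinate vectors orthogonal to $\mathbb R^D$.

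The data point is
$$\hat X=\sqrt{\frac r{(1+\eta)\beta}}\cdot\frac X{\|X\|}\in B_d .$$

Put $\tau=(c+\varepsilon/2)\beta$, and consider any $m\ge0$ with $\sum_i h_im_i=\tau$. Then $\sum_i m_i\le\tau/h_k$, and so
$$\sigma^2\ge\frac{\varepsilon}{2(c+\varepsilon)}.\tag{3}$$
The following lemma is proved in Appendix C.

**Lemma 7.**

1. If $X$ and $U$ are independent standard Gaussians, then $(q(U),\hat X)$ is near with probability at least $1/2$.
2. Under the planted distribution, $(q(U),\hat X)$ is far with probability at least $1-e^{-L}$.

**Theorem 8.** Let $L\ge1$, let $I$ be admissible for $(\beta,L)$, and put
$$\Delta_I=\frac{80(c+\varepsilon)^2}{\varepsilon}\cdot\frac{L\beta}{\|w_I\|_{(L)}} .$$
Then $G(L)\le\Delta_I+\ln8$.

*Proof.* If $\|h\|_2/\sqrt L\ge h_1$, we take $m_i=\tau h_i/\|h\|_2^2$, so that $\|m\|_2=\tau/\|h\|_2$. Otherwise we take $m=(\tau/h_1,0,\dots,0)$. In both cases $\sum_i h_im_i=\tau$, and by (3) the inequality of Theorem 5 holds with $\Delta=\Delta_I$.

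Fix a pair of maps $(f,g)$. For a label $y$, let
$$A_y=\{X:f(\hat X)=y\},\qquad S_y=\{U:g(q(U))=y\}.$$
Let $P_{\rm ind}$ and $P_{\rm pl}$ be the collision probabilities under the independent and the planted distributions. Conditioning on $X$ shows that the labels with $\gamma(S_y)<e^{-L}$ contribute at most $e^{-L}$ to $P_{\rm ind}$. There are finitely many other labels, and summing Theorem 5 over them gives
$$P_{\rm pl}\ \ge\ e^{-\Delta_I}\big(P_{\rm ind}-e^{-L}\big)-e^{-L}.$$

We now average over a family with $p_2=e^{-L}$. By Lemma 7, the average of $P_{\rm ind}$ is at least $p_1/2$, and that of $P_{\rm pl}$ is at most $2e^{-L}$. Hence $p_1\le2e^{-L}(1+3e^{\Delta_I})\le8e^{\Delta_I-L}$. ∎

### Filters and multi-probe schemes

The proof treats each bucket separately, so it extends to the list-of-points model of Andoni et al. [1].

A *scheme with $N$ buckets* is a random sequence of pairs $(A_1,S_1),\dots,(A_N,S_N)$, chosen independently of the database. A point $x$ is stored in every bucket $j$ with $x\in A_j$, and a query $q$ opens every bucket $j$ with $q\in S_j$. The scheme is *correct* if each near pair shares a bucket with probability at least $1/2$. The *cost* of a query is the total size of the buckets it opens.

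**Theorem 9.** Let $N\ge n\ge2$ and $L=2\ln N$, and let $I$ be admissible for $(\beta,L)$. For every correct scheme with $N$ buckets, there are a database of $n$ points and a query whose expected cost is at least $\frac n4e^{-\Delta_I}-3$.

*Proof.* We use the two distributions from the proof of Theorem 8. An independent pair shares at least $1/4$ buckets in expectation. The buckets that $q(U)$ opens with probability less than $e^{-L}$ account for at most $Ne^{-L}=1/N$ of this.

Applying Theorem 5 to the other buckets shows that a planted pair shares at least $\frac14e^{-\Delta_I}-2/N$ buckets in expectation. Planted pairs that are not far account for at most $1/N$ of this.

We may assume that $\frac14e^{-\Delta_I}-3/N$ is positive, as otherwise the claim is trivial. Then, with positive probability, a planted pair is far and shares at least this many buckets in expectation over the scheme. The law of $\hat X$ given $U$ has no atoms, so some query has $n$ distinct such points. We take them as the database. ∎

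For the second row of the table, with $N=n^{O(1)}$ and $d$ at least a large multiple of $\log n$, the choice of $I$ in the next section gives cost $\Omega\big(n^{1-O(\sqrt{\log n/d})}\big)$. Thus any polynomial number of buckets changes only the constant in the exponent.

## 6 Weights for which the bounds meet

We call a weight *light* if it is at most $(c-\varepsilon)w_d$, and *heavy* if it is at least $(c+\varepsilon)b$. Let $H$ be the set of heavy indices.

**Theorem 10.** For every $M\ge1$ there are $\delta',C>0$, depending only on $c,\varepsilon$ and $M$, with the following property. Suppose that

1. every weight is light or heavy, and $H\ne\emptyset$;
2. at least $d/M$ weights are at most $b$, and $\sum_iw_i\le Mdb$;
3. $L\ge1$ and $Lw_1\le\delta'db$.

Then
$$\frac1C\cdot\frac{Lb}{\|w_H\|_{(L)}}-C\ \le\ G(L)\ \le\ C\cdot\frac{Lb}{\|w_H\|_{(L)}}+C .$$

*Proof.* The vector $v$ of Section 3 vanishes outside $H$ and satisfies $v_i\le w_i$ on $H$. Also $b\le\|w_H\|_{(L)}$. So the left inequality follows from Theorem 4.

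For the right inequality, take $\beta=b$, $\delta'=\delta/(2M)$ and $W=\delta db/M$. Then $W\le\delta D_0\beta$ and $Lw_1\le W/2$. Let $I$ be the longest prefix of $H$ whose total weight is at most $W$. This set contains the index $1$ and is admissible.

Either $I=H$, or
$$\sum_{i\in I}w_i\ge\frac W2\ge\frac{\delta}{2M^2}\sum_{i\in H}w_i .$$
Since $I$ holds the largest weights, we also have $\sum_Iw_i^2/\sum_Iw_i\ge\sum_Hw_i^2/\sum_Hw_i$. In both cases it follows that
$$\|w_I\|_2^2\ge\frac\delta{2M^2}\|w_H\|_2^2,\qquad \|w_I\|_\infty=\|w_H\|_\infty .$$
Theorem 8 completes the proof. ∎

The last three rows of the table are instances of Theorem 10. The first row follows from Theorem 4 with $v=0$. In the first two rows we choose $\varepsilon\le|K-c|$.

## 7 Conclusions and directions for future work

For the weights of Theorem 10, we determined the optimal gain of ellipsoid ALSH up to constant factors and an additive constant. The dependence on $(\sum_iw_i)^2$ in [12] can be replaced by a dependence on $\|w_H\|_{(L)}$, and no data-independent family does better.

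Our bounds do not meet for all weights. If half of the weights are $1$ and half are $K$, where $K$ grows, $r\le1$ and $LK\le\delta d/4$, then they place $1-\rho$ between $\Omega(K^{-1}\sqrt{L/d})$ and $O(K^{-1/2}\sqrt{L/d})$, up to an additive $O(1/L)$. Ellipsoids with only $o(d)$ light axes are also not covered by Theorem 10. Finally, our lower bound does not apply to partitions that depend on the database, and it would be interesting to know whether these can improve on $\sqrt{\log n/d}$ at constant eccentricity.

## References

1. A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
2. A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.
3. M. Aumüller, T. Christiani, R. Pagh and F. Silvestri. Distance-sensitive hashing. PODS 2018.
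4. R. Basri, T. Hassner and L. Zelnik-Manor. Approximate nearest subspace search. IEEE TPAMI, 2011.
5. A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
6. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. STOC 2011.
7. M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
8. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 2001.
9. D. Hanson and F. Wright. A bound on tail probabilities for quadratic forms in independent random variables. Ann. Math. Statist., 1971.
10. P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
11. P. Jain, S. Vijayanarasimhan and K. Grauman. Hashing hyperplane queries to near points with applications to large-scale active learning. NIPS 2010.
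12. H. Kaplan and J. Tenenbaum. Locality sensitive hashing for set-queries, motivated by group recommendations. SWAT 2020. arXiv:2004.07286.
13. B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011. arXiv:1009.3640.
14. Y. Lei, Q. Huang, M. Kankanhalli and A. Tung. Sublinear time nearest neighbor search over generalized weighted space. ICML 2019.
15. R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. SoCG 2006.
16. S. Nakamura and H. Tsuji. The functional volume product under heat flow. arXiv:2401.00427, 2024.
17. E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
18. R. O'Donnell, Y. Wu and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory, 2014.
19. R. Raz. Exponential separation of quantum and classical communication complexity. STOC 1999.
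20. A. Shrivastava and P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). NIPS 2014.
21. C. Wang. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.

## A Missing proofs from Section 3

*Proof of Lemma 2.* We have $|A_x^t|=1$. The measure $V=|S_q|$ is at most $e^{7\ell}$, and by translation and rotation invariance it does not depend on $q$. Thus
$$\tfrac12(1+V)\le|A_x^t\cup S_q|\le1+V.\tag{4}$$

We move the origin to $tp$ and use the axes of the query as coordinates. Then
$$|A_x^t\cap S_q|=\int\min\{\varphi(y-tz),\,e^{7\ell}\varphi(y)\}\cdot\min\{e^{Y_q(y)-7\ell},\,1\}\,dy .\tag{5}$$
Taking the first argument of each minimum gives an upper bound $E$, which is a Gaussian integral:
$$E=e^{-7\ell}Z\exp\Big(-\theta t^2\sum_i\frac{v_iz_i^2}{1+2\theta v_i}\Big),\qquad Z=\prod_i\frac{e^{\theta v_i}}{\sqrt{1+2\theta v_i}}\ge1 .$$
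Put $\kappa=2e^{-7\ell}Z/(1+V)\ge e^{-14\ell}$. Since $\theta v_i\le\eta$, the upper bound of the lemma follows from (4).

For the lower bound, it is enough to show that (5) is at least $E/2$ when $t^2\|z\|^2\le\ell$. Normalize the integrand of $E$ to a probability density. Under this density, the coordinates $y_i$ are independent Gaussians with variance $s_i=1/(1+2\theta v_i)$ and mean $s_itz_i$. Both minima in (5) are attained by their first arguments unless one of the variables
$$Y'=t\langle y,z\rangle-\tfrac12t^2\|z\|^2\qquad\text{and}\qquad Y_q(y)$$
exceeds $7\ell$.

The mean and the variance of $Y'$ are at most $\ell$. For $Y_q$, we use $\theta^2\|v\|_2^2\le\ell$ and $\theta v_i\le1$ to get
$$\mathbb E Y_q\le\theta\sum_iv_i(1-s_i)\le2\theta^2\|v\|_2^2\le2\ell,\qquad \operatorname{Var}Y_q\le\theta^2\sum_iv_i^2(2+4t^2z_i^2)\le6\ell .$$
By Chebyshev's inequality and $\ell\ge1$, the probability that either variable exceeds $7\ell$ is at most $\frac1{36}+\frac6{25}<\frac12$. ∎

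For $z=0$ the integral (5) equals $e^{-7\ell}V$, so the proof also shows that $V\ge1/2$.

*Proof of Lemma 3.* Let $u=t'\|z\|/2$, so that $u^2/2=\theta t^2\lambda\|z\|^2$. Both sets have measure $1$. Their intersection has measure $2\Phi(-u)$, where $\Phi$ is the standard normal distribution function. Hence
$$\Phi(-u)\le J(A_x^{t'},A_p^{t'})\le2\Phi(-u)\le e^{-u^2/2}.$$
For the lower bound, we have $\Phi(-u)\ge(2\pi)^{-1/2}e^{-(u+1)^2/2}$ and $(u+1)^2\le(1+\eta)u^2+1+1/\eta$. ∎

## B Missing proof from Section 4

*Proof of Lemma 6.* Replacing $\psi(y)$ by $(\psi(y)+\psi(-y))/2$ changes neither $\mu$ nor $R$. So we may assume that $\psi$ is even and $R=T_{\sqrt\alpha}\psi/\mu$.

**Part 1.** Since $\psi\le1$, we have $\mathbb E\psi^{1-\alpha}\ge\mu$. Fact B gives
$$(\mathbb ER^{-\nu})^{-1/\nu}\ge\mu^{\alpha/(1-\alpha)}\ge e^{-\alpha L/(1-\alpha)}.$$

**Part 2.** The assumptions imply $\alpha\le1/7$ and $6\nu\le1/\alpha-1$. If $\nu\alpha L\ge1/3$, then Part 1 already gives
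$$\ln\mathbb ER^{-\nu}\le\tfrac76\,\nu\alpha L\le\tfrac72(\nu\alpha L)^2.$$
We therefore assume that $\nu\alpha L<1/3$, and in particular that $3\alpha L<1$.

The function $\psi_0=\psi/\mu-1$ is even and has mean zero, so its Hermite expansion starts at degree two. Thus
$$\|R-1\|_4\ \le\ \|T_{\sqrt{3\alpha}}\,\psi_0\|_2\ \le\ 3\alpha L\,\|T_{1/\sqrt L}\,\psi_0\|_2\ \le\ 3\alpha L\,\frac{\|\psi\|_{1+1/L}}\mu\ \le\ 3\alpha L\,\mu^{-1/(L+1)}\ \le\ 3e\,\alpha L .$$
The first inequality is Fact A. The second holds because $T_{\sqrt{3\alpha L}}$ multiplies each component of degree at least two by at most $3\alpha L$. In the third we restore the constant term, which only increases the $L^2$ norm, and apply Fact A again. The last two use $\psi\le1$ and $\mu\ge e^{-L}$.

By Taylor's theorem and $\nu\ge1$,
$$R^{-\nu}\le1-\nu(R-1)+\nu^2(R-1)^2\max\{1,R^{-\nu-2}\}.$$
As $2\nu+4\le6\nu$, the square of the last factor is at most $1+R^{-6\nu}$. By Part 1, its expectation is at most $1+e^{7\nu\alpha L}\le1+e^{7/3}<12$. We take expectations, using $\mathbb ER=1$ and the Cauchy–Schwarz inequality, to conclude that
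$$\mathbb ER^{-\nu}\le1+\nu^2(3e\,\alpha L)^2\sqrt{12}\le1+231(\nu\alpha L)^2.\qquad∎$$

## C Missing proof from Section 5

*Proof of Lemma 7.* Define
$$Q=\frac1{\|X\|^2}\sum_{i=1}^kh_i\langle\bar e_i,X\rangle^2 .$$
The other axes in $\mathbb R^D$ have weights at most $\beta$, so
$$\frac{rQ}{(1+\eta)\beta}\ \le\ d_w(q(U),\hat X)\ \le\ \frac{r(Q+\beta)}{(1+\eta)\beta}.\tag{6}$$

**Part 1.** If $X$ and $U$ are independent, then $\mathbb EQ=\sum_ih_i/D\le\delta\beta$. By Markov's inequality, $Q\le2\delta\beta\le\eta\beta$ with probability at least $1/2$. In that case the pair is near by (6).

**Part 2.** Our choice of $\eta$ ensures that $(1-\eta)\tau\ge(1+\eta)c\beta$. By (6), the pair is therefore far whenever $Q\ge(1-\eta)\tau$.

Condition on the signs, and let $\zeta=\sum_ih_i\chi_i\sqrt{m_i}\,u_i$. The $D$ pairs of corresponding coordinates of $X$ and $\zeta$ are independent centered Gaussian pairs. In each pair, the variances are $1$ and $\sum_ih_i^2m_i\le h_1\tau$, and the covariance is $\tau$. Hence $\zeta=\tau X+\zeta'$, where $\zeta'$ is independent of $X$ and has independent coordinates of variance at most $h_1\tau$.

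Let $s=\sqrt{5L}$. By Fact C and the Gaussian tail bound, with probability at least $1-3e^{-5L/2}\ge1-e^{-L}$ we have
$$\|X\|\ge\sqrt D-1-s,\qquad \frac{\langle\zeta',X\rangle}{\|X\|}\ge-s\sqrt{h_1\tau},\qquad \|U\|_{\rm op}\le\sqrt D+\sqrt k+s .$$
Admissibility gives $1\le L\le Lh_1/\tau\le\delta D$ and $k\le\delta D$. So on this event,
$$\frac{\langle\zeta,X\rangle}{\|X\|}\ge\tau\sqrt D\,(1-6\sqrt\delta),\qquad \|U\|_{\rm op}\le\sqrt D\,(1+4\sqrt\delta).\tag{7}$$

It remains to pass from the vectors $u_i$ to the axes $\bar e_i$. For each $j\le k$, the vectors $u_1,\dots,u_j$ and $\bar e_1,\dots,\bar e_j$ have the same span, and hence
$$\sum_{i\le j}\langle u_i,X\rangle^2\le\|U\|_{\rm op}^2\sum_{i\le j}\langle\bar e_i,X\rangle^2 .$$
We multiply this by $h_j-h_{j+1}\ge0$, where $h_{k+1}=0$, and sum over $j$. This gives
$$\sum_ih_i\langle u_i,X\rangle^2\le\|U\|_{\rm op}^2\,\|X\|^2\,Q .$$
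On the other hand, the Cauchy–Schwarz inequality gives $\langle\zeta,X\rangle^2\le\tau\sum_ih_i\langle u_i,X\rangle^2$. Combining these two bounds with (7), we obtain
$$Q\ \ge\ \tau\Big(\frac{1-6\sqrt\delta}{1+4\sqrt\delta}\Big)^2\ \ge\ (1-20\sqrt\delta)\,\tau\ =\ (1-\eta)\,\tau .\qquad∎$$
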